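# Extra Gossip Can Square the Consensus Time: Sharp Bounds for Decentralized Online Learning over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether agents in a time-varying network can be harmed by taking $K$ gossip steps in each round instead of one. Let $\tau_K$ be the number of rounds needed to halve their disagreement, with the extra steps counted as free. We consider lazy doubly stochastic weights that decompose into directed cycles of length at most $\ell$. Among networks with $\tau_1\le\tau$, we prove that the largest possible value of $\tau_K$ is
$$\Theta\big(\min\{\ell^2K\tau,\ K\tau^2,\ \ell\tau^2\}\big),$$
uniformly in $K,\ell\ge2$. In particular, one extra step per round can square the consensus time. For symmetric weights, the squared norm removed by gossip over any time window changes by a factor of at most $K$ in either direction, and this constant is exact. We also determine the worst-case consensus time of $B$-connected networks for every $K$ and every $B\ge2$. Finally, we show that the slowdown carries over to the $(1-1/e)$-regret of gossip-based online submodular maximization.

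**Keywords:** Consensus Time, Gossip, Regret Bound, Submodular Maximization, Time-Varying Networks.

## 1. Introduction

In decentralized learning, agents reconcile their local estimates by gossip, that is, by multiplying them by a doubly stochastic matrix. The usual way to improve agreement is to gossip several times per update. On a fixed network this is safe: $K$ steps per round divide the consensus time by $K$, up to rounding.

Zhu et al. (2021) brought such an inner loop to online submodular maximization over time-varying networks. Their network supplies one matrix $A(t)$ per round and is connected only over windows of $B$ rounds. Their decentralized Meta-Frank-Wolfe method applies the same $A(t)$ in all $K$ inner steps, whereas their analysis uses products of consecutive matrices. This suggests comparing
$$A(m)\cdots A(2)A(1)\qquad\text{with}\qquad A(m)^K\cdots A(2)^KA(1)^K .$$
Every factor on the right contracts at least as much as its counterpart on the left. **Can the product on the right nevertheless mix more slowly, and by how much?**

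The standard estimate does not decide this. For $N$ agents and weights at least $\mu$, the theorem of Nedić et al. (2009) gives the same bound $\mathcal O(BN^2/\mu)$ for every $K$, and it does not compare the two products on a given network. To our knowledge, this comparison has not been studied. Our contributions are the following.

- We determine the largest possible slowdown up to universal constants, simultaneously in $K$, the cycle length and the original consensus time.
- For symmetric weights, we prove a two-sided comparison with the optimal constant $K$. It does not depend on the dimension or the number of factors.
- We improve the worst-case bound to $\mathcal O(BN^2/\min\{1,\mu K\})$ and show that this is tight for $B\ge2$.
- We give a network on which one step per round reaches exact consensus in $N+\log_2N$ rounds, while two steps per round need $\Theta(N^2)$ rounds to halve the disagreement. On it, the second step raises the $(1-1/e)$-regret of dual averaging from $\mathcal O(\sqrt{NT\log N})$ to $\Omega(N\sqrt T)$, whatever the step size.

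Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 sets up the problem. The results are stated in Section 5 and proved in Section 6. Section 7 solves two explicit examples, and Section 8 concludes.

## 2. Related Work

Multi-step gossip is central to optimal methods on fixed networks (Scaman et al., 2017). Kovalev et al. (2021) use it on time-varying networks, and Dvinskikh et al. (2026) accelerate it when the network varies slowly. These rates are expressed through a condition number that is finite at each step. We allow every individual graph to be disconnected.

For decentralized online submodular maximization, Wan et al. (2026) and Lu et al. (2026) obtain square-root regret with one communication per round on a fixed network. Our learning algorithm combines dual averaging (Duchi et al., 2012; Hosseini et al., 2016) with the boosted gradient of Zhang et al. (2022). It follows the pattern of these works, and its upper bound is routine. We use it to show that the slowdown affects actual regret.

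Peres and Winkler (2013) proved that extra updates cannot delay mixing in monotone spin systems started from the top state. Holroyd (2011) gave counterexamples in other systems. Mangoubi et al. (2013) studied gossip weights other than one half as a means of faster convergence. That stronger damping can slow relaxation is also known from shear dispersion (Taylor, 1953), adaptive filtering (Sondhi and Mitra, 1976) and the Zeno effect (Misra and Sudarshan, 1977). What is new here is the sharp extent of this effect for gossip.

Several of our tools have precedents. The lower-bound construction draws on Taylor's mechanism, on dynamical decoupling (Viola and Lloyd, 1998), and on interleaving a chain with permutations (Chatterjee and Diaconis, 2020). Our round-robin example is a relabeled form of the persistent walk of Diaconis et al. (2000). The quadratic terms in our bound parallel the square-root limit on lifting (Chen et al., 1999). Theorem 1 is close in spirit to the identity of Xu and Zikatanov (2002) and to the Schwarz–Pick lemma, although we have not seen it stated. Short cycles are known to give a sector inequality (Mathieu, 2006), and Lemma 7 adapts an idea from the theory of sectorial contractions (Arlinskiĭ and Zagrebnov, 2010).

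## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The all-ones vector is $\mathbb 1$, and $J=\mathbb 1\mathbb 1^{\mathsf T}/N$. The imaginary unit is $\mathrm i$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.2 Mathematical Background

A doubly stochastic matrix $M$ describes a walker that moves from $j$ to $i$ with probability $M_{ij}$. Expanding squares gives
$$\|\mathbf x\|^2-\|M\mathbf x\|^2=\sum_{i,j}M_{ij}\big(x_j-(M\mathbf x)_i\big)^2=\sum_{i<j}(M^{\mathsf T}M)_{ij}(x_i-x_j)^2. \tag{1}$$
We call this quantity the *loss* of $\mathbf x$ under $M$. Since a mean minimizes squared deviation, the loss is at most $\sum_{i,j}M_{ij}(x_j-x_i)^2$.

For a directed cycle $\sigma=(i_1,\dots,i_h)$, let $(L_\sigma\mathbf x)_{i_j}=x_{i_j}-x_{i_{j+1}}$, with cyclic indices and with zero entries off the cycle. The off-diagonal entries of a doubly stochastic matrix $A$ form a circulation. Hence
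$$I-A=\sum_\sigma w_\sigma L_\sigma,\qquad w_\sigma\ge0. \tag{2}$$
We say that $A$ has *cycle length at most $\ell$* if some such decomposition uses only cycles with at most $\ell$ vertices. The case $\ell=2$ is exactly that of symmetric matrices, and $\ell=N$ imposes no restriction.

A continuously differentiable function $F$ on a box $\mathcal X=\prod_k[0,b_k]$ is monotone DR-submodular if its gradient is non-negative and coordinate-wise antitone. If also $F\ge0$, then for all $\mathbf x,\mathbf y\in\mathcal X$ (Zhang et al., 2022),
$$(1-1/e)F(\mathbf y)-F(\mathbf x)\le\Big\langle\int_0^1e^{\xi-1}\nabla F(\xi\mathbf x)\,d\xi,\ \mathbf y-\mathbf x\Big\rangle. \tag{3}$$

## 4. Problem Formulation, Algorithm Design, and Assumptions

### 4.1 Problem Formulation

A network is a sequence of doubly stochastic $N\times N$ matrices $A(t)=[a_{ij}(t)]$, $t\ge1$. For an integer $K\ge1$, define
$$\Phi_K(s,m)=A(s+m)^K\cdots A(s+1)^K,\qquad D_K(\mathbf x;s,m)=\|\mathbf x\|^2-\|\Phi_K(s,m)\mathbf x\|^2 .$$
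The *consensus time* is
$$\tau_K=\min\{m\ge1:\ \|\Phi_K(s,m)-J\|\le1/2\ \text{ for all }s\ge0\}.$$
Thus $D_K(\mathbf x;s,\tau_K)\ge\frac34\|\mathbf x\|^2$ for $\mathbf x\perp\mathbb 1$. Conversely, concatenating windows shows that, for $0<\kappa\le1$,
$$D_K(\mathbf x;s,m)\ge\kappa\|\mathbf x\|^2\ \text{ for all }s\text{ and all }\mathbf x\perp\mathbb 1\quad\Longrightarrow\quad\tau_K\le m\lceil2/\kappa\rceil. \tag{4}$$

In the learning problem, agent $i$ plays $\mathbf x_i(t)\in\mathcal K$ and then gains access to a local reward $F_{t,i}$. As in Zhu et al. (2021), the regret of agent $j$ is
$$\mathcal R_T(j)=\Big(1-\frac1e\Big)\max_{\mathbf y\in\mathcal K}\frac1N\sum_{t=1}^T\sum_{i=1}^NF_{t,i}(\mathbf y)-\frac1N\sum_{t=1}^T\sum_{i=1}^NF_{t,i}(\mathbf x_j(t)).$$

### 4.2 Algorithm Design

The gossiped variables must be kept from one round to the next. Algorithm 1 of Zhu et al. (2021) resets them, and its stated guarantee then fails for $B=2$.

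To see this, take a path on four agents whose odd and even edges alternate between rounds. With linear rewards and exact gradients, the decision of agent 1 uses only the oracles of agents 1 and 2. These receive only gradients of agents 1, 2 and 3. Give those three agents zero rewards, and let $\mathcal K=\{\mathbf x\in\mathbb R^2_+:x_1+x_2\le1\}$. For one of the two constant choices $F_{t,4}(\mathbf x)=x_1$ and $F_{t,4}(\mathbf x)=x_2$, agent 1 earns at most half the optimum in expectation. Its regret is therefore linear.

We study the following method, which keeps its state.

> **Algorithm 1: Dual averaging with $K$ gossip steps per round**
>
> Set $\mathbf z_i(1)=\mathbf 0$. In round $t$, each agent $i$ does the following.
>
> 1. Play the Euclidean projection $\mathbf x_i(t)$ of $\eta\mathbf z_i(t)$ onto $\mathcal K$.
> 2. Draw $\xi\in[0,1]$ with density $e^{\xi-1}/(1-1/e)$, and set $\mathbf g_i(t)=(1-1/e)\hat\nabla F_{t,i}(\xi\mathbf x_i(t))$.
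> 3. Take $K$ gossip steps, obtaining $\mathbf z_i(t+1)=\sum_j[A(t)^K]_{ij}\big(\mathbf z_j(t)+\mathbf g_j(t)\big)$.

**Remark.** The projection can be approximated to distance $R/\sqrt T$ by $\mathcal O(T)$ Frank-Wolfe steps, with $R$ as in Assumption 4. This makes the method projection-free and changes our regret upper bound by only a constant factor.

### 4.3 Assumptions

**Assumption 1** *Each $A(t)$ is doubly stochastic. Its diagonal entries and its positive entries are at least $\mu>0$.*

**Assumption 2** *The union of the graphs of any $B$ consecutive matrices is strongly connected.*

These are the network assumptions of Zhu et al. (2021). If $\tau_1<\infty$, then Assumption 2 holds with $B=\tau_1$. Indeed, the union graph supports a circulation that is positive on every edge, so its components are strongly connected. The centered indicator of a proper component would be preserved throughout the window.

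**Assumption 3** *Each $A(t)$ is doubly stochastic and lazy, meaning $a_{ii}(t)\ge1/2$. It has cycle length at most $\ell$, where $\ell\ge2$.*

**Assumption 4** *The set $\mathcal K\subseteq\mathcal X$ is compact and convex, contains $\mathbf 0$, and lies in the ball of radius $R$ about $\mathbf 0$. The rewards are fixed in advance and are non-negative, monotone and DR-submodular on $\mathcal X$. Conditionally on the past and the query, each gradient estimate is unbiased and has second moment at most $G^2$.*

## 5. Main Results

We begin with symmetric weights.

**Theorem 1** *Let Assumption 3 hold with $\ell=2$. For all $\mathbf x,s,m$ and $K$,*
$$\frac1K\,D_1(\mathbf x;s,m)\le D_K(\mathbf x;s,m)\le K\,D_1(\mathbf x;s,m).$$
*Neither constant can be improved.*

The next two theorems answer our question.

**Theorem 2** *Under Assumption 3,*
$$\tau_K\le50\min\{\ell^2K\tau_1,\ K\tau_1^2,\ \ell\tau_1^2\}\qquad\text{and}\qquad\tau_1\le24\,\ell^2K\tau_K .$$

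**Theorem 3** *For all integers $K,\ell\ge2$ and all $\tau\ge C$, there is a network satisfying Assumptions 1–3, for some $N,\mu,B$, such that*
$$\tau_1\le\tau\qquad\text{and}\qquad\tau_K\ge c\min\{\ell^2K\tau,\ K\tau^2,\ \ell\tau^2\}.$$

With symmetric weights, the worst consensus time thus grows linearly in $K$ until it reaches order $\tau^2$. With unrestricted directed weights, $K=2$ already gives order $\tau^2$, and the growth in $K$ never stops.

Over the whole class of $B$-connected networks, repetition does improve the worst case, but only until $K$ is about $1/\mu$.

**Theorem 4** *Under Assumptions 1 and 2,*
$$\tau_K\le\frac{24\,BN^2}{\min\{1,\mu K\}}.$$
*For all $N\ge4$, $B\ge2$ and $\mu\le1/2$, a symmetric lazy network attains this bound up to a universal constant for every $K$.*

**Theorem 5** *(a) Let Assumption 4 hold, and put $\Gamma=\tau_K(4+\log_2N)<\infty$. With $\eta=R/(G\sqrt{7\Gamma T})$, Algorithm 1 satisfies $\mathbb E[\mathcal R_T(j)]\le3GR\sqrt{\Gamma T}$ for every agent $j$.*

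*(b) Consider a network constructed for Theorem 3, and let $T\ge C\tau_K$. There is an instance satisfying Assumption 4, with linear rewards and exact gradients, in which some agent has $\mathcal R_T(j)\ge cGR\sqrt{\tau_KT}$ under Algorithm 1 for every $\eta>0$.*

Part (b) concerns Algorithm 1, and is not a lower bound for arbitrary communication protocols.

## 6. Performance Analysis

### 6.1 Upper Bounds on the Slowdown

We run both dynamics from the same vector. Fix $s,m$ and $\mathbf x_0=\mathbf y_0$, and put
$$\mathbf x_t=A(s+t)\mathbf x_{t-1},\qquad\mathbf y_t=A(s+t)^K\mathbf y_{t-1}.$$
Define
$$e_t=\|\mathbf x_{t-1}\|^2-\|\mathbf x_t\|^2,\qquad f_t=\|\mathbf y_{t-1}\|^2-\|\mathbf y_t\|^2,\qquad h_t=\langle\mathbf x_{t-1},\mathbf y_{t-1}\rangle-\langle\mathbf x_t,\mathbf y_t\rangle .$$
Then $D_1=\sum_te_t$ and $D_K=\sum_tf_t$. Telescoping gives
$$D_1+D_K+\|\mathbf x_m-\mathbf y_m\|^2=2\sum_{t=1}^mh_t .$$
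By the Cauchy-Schwarz inequality,
$$2h_t\le\Lambda\sqrt{e_tf_t}\ \text{ for all }t\quad\Longrightarrow\quad D_1+D_K\le\Lambda\sqrt{D_1D_K}. \tag{5}$$

**Proof of Theorem 1.** A symmetric lazy stochastic matrix has spectrum in $[0,1]$. For $a\in[0,1)$, put $r=\frac{1-a^K}{1+a^K}\cdot\frac{1+a}{1-a}$. Direct calculation gives
$$\frac{2(1-a^{K+1})}{\sqrt{(1-a^2)(1-a^{2K})}}=\sqrt r+\frac1{\sqrt r}.$$
If $a=e^{-2\theta}$, then $r=\tanh(K\theta)/\tanh\theta\in[1,K]$, because $\tanh$ is increasing and concave on $[0,\infty)$. If $a=0$, then $r=1$. Hence, with $\Lambda=\sqrt K+1/\sqrt K$,
$$2(1-a^{K+1})\le\Lambda\sqrt{(1-a^2)(1-a^{2K})}\qquad\text{for all }a\in[0,1].$$

In an orthonormal eigenbasis of $A(s+t)$, the forms defining $h_t,e_t,f_t$ are diagonal, with entries $1-a^{K+1}$, $1-a^2$ and $1-a^{2K}$. The Cauchy-Schwarz inequality therefore gives $2h_t\le\Lambda\sqrt{e_tf_t}$. By (5), either both losses vanish or
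$$\sqrt{D_K/D_1}+\sqrt{D_1/D_K}\le\sqrt K+1/\sqrt K .$$
This is the claimed inequality.

The factor $K$ is approached by one round between two agents whose weight tends to zero. The factor $1/K$ is approached in Section 7.2. ∎

For directed weights, the following two lemmas replace diagonalization. Let $A$ satisfy Assumption 3, and write $L=I-A$ and
$$Q(\mathbf x)=\langle\mathbf x,L\mathbf x\rangle=\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2 .$$

**Lemma 6** *For all $\mathbf x,\mathbf y$,*
$$\|L\mathbf x\|^2\le Q(\mathbf x)\le\|\mathbf x\|^2-\|A\mathbf x\|^2\qquad\text{and}\qquad|\langle\mathbf y,L\mathbf x\rangle|\le\frac\ell2\sqrt{Q(\mathbf x)Q(\mathbf y)} .$$

**Proof** Since $\sum_{j\ne i}a_{ij}\le1/2$, we have $(L\mathbf x)_i^2\le\frac12\sum_ja_{ij}(x_i-x_j)^2$. Summing gives the first inequality. The second follows from $\|\mathbf x\|^2-\|A\mathbf x\|^2=2Q(\mathbf x)-\|L\mathbf x\|^2$.

For a cycle $\sigma$ of length $h\le\ell$, let $Q_\sigma(\mathbf x)=\langle\mathbf x,L_\sigma\mathbf x\rangle=\frac12\|L_\sigma\mathbf x\|^2$. The spectral gap of this form on the cycle is $2\sin^2(\pi/h)\ge8/h^2$. So, if $\bar y$ is the mean of $\mathbf y$ on $\sigma$,
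$$\sum_{i\in\sigma}(y_i-\bar y)^2\le\ell^2Q_\sigma(\mathbf y)/8 .$$
The entries of $L_\sigma\mathbf x$ sum to zero, and thus $|\langle\mathbf y,L_\sigma\mathbf x\rangle|\le\frac\ell2\sqrt{Q_\sigma(\mathbf x)Q_\sigma(\mathbf y)}$. Now sum over (2) and apply the Cauchy-Schwarz inequality. ∎

**Lemma 7** *If $f=\|\mathbf y\|^2-\|A^K\mathbf y\|^2$, then $\|A^K\mathbf y-A\mathbf y\|\le2\sqrt{\min\{K,\ell\}\,f}$.*

**Proof** Put $\mathbf y^{(k)}=A^k\mathbf y$ and $Q_k=Q(\mathbf y^{(k)})$. Lemma 6 gives $\sum_{k<K}Q_k\le f$, and hence
$$\|\mathbf y-\mathbf y^{(K)}\|\le\sum_{k<K}\|L\mathbf y^{(k)}\|\le\sqrt{Kf}.$$

For a bound free of $K$, let $b_j=\langle\mathbf y^{(K-j)},\mathbf y^{(j)}\rangle$. By Lemma 6,
$$|b_j-b_{j+1}|=\big|\langle\mathbf y^{(K-1-j)},L\mathbf y^{(j)}\rangle-\langle L\mathbf y^{(K-1-j)},\mathbf y^{(j)}\rangle\big|\le\frac\ell2\,(Q_j+Q_{K-1-j}).$$
Let $r=\lfloor K/2\rfloor$. Summing over $j<r$ uses each $Q_k$ at most once, so $b_0\ge b_r-\ell f/2$.

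If $K$ is even, then $b_r=\|\mathbf y^{(r)}\|^2$. If $K$ is odd, then $b_r=\|\mathbf y^{(r)}\|^2-Q_r\ge\|\mathbf y^{(r+1)}\|^2$. In both cases $b_r\ge\|\mathbf y^{(K)}\|^2$. Therefore
$$\|\mathbf y-\mathbf y^{(K)}\|^2=\|\mathbf y\|^2+\|\mathbf y^{(K)}\|^2-2b_0\le(1+\ell)f .$$
Finally, add $\|L\mathbf y\|\le\sqrt f$, and use $1+\sqrt K\le2\sqrt K$ and $1+\sqrt{1+\ell}\le2\sqrt\ell$. ∎

**Proof of Theorem 2.** Fix $t$, and write $A=A(s+t)$, $\mathbf x=\mathbf x_{t-1}$ and $\mathbf y^{(k)}=A^k\mathbf y_{t-1}$. Then
$$h_t=\sum_{k<K}\langle\mathbf x,L\mathbf y^{(k)}\rangle+\langle L\mathbf x,\mathbf y^{(K-1)}\rangle-\langle L\mathbf x,L\mathbf y^{(K-1)}\rangle .$$
We have $Q(\mathbf x)\le e_t$ and $\sum_{k<K}Q(\mathbf y^{(k)})\le f_t$. Lemma 6 thus gives
$$h_t\le\Big(\frac\ell2\sqrt K+\frac\ell2+1\Big)\sqrt{e_tf_t}\le\frac32\ell\sqrt K\sqrt{e_tf_t}.$$
By (5), each of $D_1,D_K$ is at most $9\ell^2K$ times the other. Applying (4) with $\kappa=1/(12\ell^2K)$ yields $\tau_K\le24\ell^2K\tau_1$ and $\tau_1\le24\ell^2K\tau_K$.

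For the quadratic bounds, put $r=\min\{K,\ell\}$ and $m=\tau_1$, and let $\mathbf x_0\perp\mathbb 1$ be a unit vector. Lemma 7 gives
$$\|\mathbf y_t-\mathbf x_t\|\le\|\mathbf y_{t-1}-\mathbf x_{t-1}\|+2\sqrt{rf_t}.$$
Since $\|\mathbf x_m\|\le1/2$, it follows that
$$1-D_K\le\|\mathbf y_m\|\le\tfrac12+2\sqrt{rmD_K}.$$
This forces $D_K\ge1/(25rm)$. By (4), $\tau_K\le50r\tau_1^2$. ∎

### 6.2 Matching Lower Bound

Put $\epsilon_0=10^{-10}$. Call a network *$(K,m)$-slow* if, for every $s$, there is $\mathbf u\in[-1,1]^N$ with
$$\mathbf u\perp\mathbb 1,\qquad\|\mathbf u\|^2=N/2,\qquad D_K(\mathbf u;s,m)\le\epsilon_0N .$$
Such a network has $\tau_K>m$.

We first note that permutations can be inserted between rounds at no cost. Given matrices $W_t$ and permutation matrices $\Pi_t,\Pi_t'$, define
$$\Sigma_0=I,\qquad\Sigma_t=\Pi'_t\Pi_t\Sigma_{t-1},\qquad A(t)=(\Pi_t\Sigma_{t-1})^{-1}W_t(\Pi_t\Sigma_{t-1}).$$
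Each $A(t)$ is a relabeling of $W_t$, and for every $k$,
$$\Sigma_tA(t)^k\Sigma_{t-1}^{-1}=\Pi'_tW_t^k\Pi_t. \tag{6}$$
Consensus times and slowness can therefore be computed from the matrices on the right of (6). We choose the permutations so that one coordinate of the walker is a martingale with small increments when $k=K$, but spreads rapidly when $k=1$.

**Parameters.** Fix $K,\ell\ge2$ and an integer $n\ge1$. Put
$$a=\frac1{80}\min\Big\{1,\frac\ell K,\frac{\ell^2}n\Big\},\qquad m_*=n^2aK=\frac1{80}\min\{Kn^2,\ \ell n^2,\ \ell^2Kn\}.$$
Write $\zeta=1-a+ae^{2\pi\mathrm i/\ell}=|\zeta|e^{\mathrm i\beta}$, and set
$$\lambda_k=\zeta^ke^{-\mathrm i\beta},\qquad\gamma=\frac4{n|\lambda_1-\lambda_K|}.$$
Since $1-|\zeta|^2=4a(1-a)\sin^2(\pi/\ell)\le40a/\ell^2$ and $\lambda_1=|\zeta|$, we have
$$1-|\lambda_k|^2\le40ak/\ell^2,\qquad\lambda_1^n\ge1/2. \tag{7}$$
Next, $4a/\ell\le|1-\zeta|\le2\pi a/\ell\le1/(2K)$. Hence $|\zeta^k-1|\le1/2$ for $k\le K$, and
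$$|\lambda_1-\lambda_K|=|\zeta|\,|1-\zeta|\,\Big|\sum_{k=0}^{K-2}\zeta^k\Big|\ge\frac12\cdot\frac{4a}\ell\cdot\frac{K-1}2\ge\frac{aK}{2\ell}.$$
Consequently,
$$\gamma\le\frac{8\ell}{naK}. \tag{8}$$

**The network.** Choose $\delta\in(0,1/2)$ with $K\delta^2\le1/m_*$. Let $M$ be a multiple of $\ell$ that is sufficiently large in terms of all preceding parameters. The agents are the pairs $(p,q)$ with $p,q\in\frac1M\mathbb Z/\mathbb Z$, so $N=M^2$. Let $[\cdot]$ denote rounding to the nearest multiple of $1/M$, and put $\omega_j(q)=e^{2\pi\mathrm iq-\mathrm ij\beta}$.

The schedule repeats one reset round followed by $n$ ring rounds.

- In a *reset round*, $\Pi_t=\Pi_t'=I$ and $W_t=(I+H)/2$. The symmetric matrix $H$ resamples $q$ uniformly and, independently, adds to $p$ a uniform element of $[-\delta,\delta]\cap\frac1M\mathbb Z$.
- In the $j$-th *ring round*, $\Pi_t$ subtracts $[\gamma\operatorname{Re}(\lambda_K\omega_{j-1}(q))]$ from $p$. The matrix $W_t$ adds $1/\ell$ to $q$ with probability $a$. Then $\Pi_t'$ adds $[\gamma\operatorname{Re}\omega_j(q)]$ to $p$.

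Assumption 3 holds, and so does Assumption 1 for some $\mu>0$.

Let $q_0$ be the second coordinate after a reset round, let $q_j$ be its value after the $j$-th ring round, and put $Z_j=\omega_j(q_j)$. With $k$ steps per round,
$$\mathbb E[Z_j\mid\text{past}]=\lambda_kZ_{j-1},\qquad\mathbb E\big[|Z_j-\lambda_kZ_{j-1}|^2\mid\text{past}\big]=1-|\lambda_k|^2. \tag{9}$$
The $j$-th ring round changes $p$ by $\gamma\operatorname{Re}(Z_j-\lambda_KZ_{j-1})$, up to a rounding error of at most $1/M$.

**Lemma 8** *This network is $(K,m)$-slow for every $m\le cm_*$.*

**Proof** Take $K$ steps per round. By (7)–(9), the unrounded increment of $p$ in a ring round has conditional mean zero and variance at most
$$\gamma^2\cdot\frac{40aK}{\ell^2}\le\frac{2560}{m_*}.$$
In a reset round, the increment has mean zero and variance at most $K\delta^2\le1/m_*$. Over any $m\le m_*$ rounds, the displacement of $p$, lifted to $\mathbb R$, therefore has second moment at most
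$$Cm/m_*+2(m/M)^2\le Cm/m_* ,$$
provided $M\ge m_*$.

Take $u(p,q)=\cos2\pi p$, which has mean zero and squared norm $N/2$. It is $2\pi$-Lipschitz in $p$. By the observation following (1), its loss is at most $CNm/m_*$. ∎

**Lemma 9** *This network has $\tau_1\le Cn$.*

**Proof** Take one step per round, and put
$$S=\overline{Z_0}\sum_{j=1}^n(Z_j-\lambda_KZ_{j-1}),\qquad\rho=\gamma|S| .$$
The variable $S$ depends only on the increments of $q$, so it is independent of $q_0$. By (7) and (9),
$$\mathbb E\rho\ge\gamma|\mathbb ES|=\gamma|\lambda_1-\lambda_K|\sum_{j=0}^{n-1}\lambda_1^j\ge2 .$$
Split each summand of $S$ as $(Z_j-\lambda_1Z_{j-1})+(\lambda_1-\lambda_K)Z_{j-1}$. The first terms are martingale differences, so
$$\sqrt{\mathbb E\rho^2}\le\frac{\gamma\sqrt{40an}}\ell+4\le\sqrt{\frac{2560}{naK^2}}+4\le C ,$$
where we used (8) and $naK^2\ge1/80$. The Paley-Zygmund inequality now gives $\Pr(\rho\ge1)\ge c$.

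The unrounded displacement of $p$ over the $n$ ring rounds is
$$Y=\rho\cos(2\pi q_0+\arg S).$$
Condition on $S$, and suppose $\rho\ge1$. If $q_0$ were uniform on $\mathbb R/\mathbb Z$, then $Y$ would have density at least $1/(\pi\rho)$ on $(-\rho,\rho)$. Modulo 1, its density would be at least $\lfloor2\rho\rfloor/(\pi\rho)\ge1/\pi$.

The values of $q_0$ for which $Y\bmod1$ lies in a given arc form at most $4\rho+4$ arcs, and $\rho\le2n\gamma$. So, for large $M$ and $q_0$ uniform on the grid, every arc of length $\delta$ has conditional probability at least $\delta/4$.

Now consider a reset round, the $n$ ring rounds and the next reset round. Fix any starting state and any target $(p^*,q^*)$. Both resets apply $H$ with probability $1/4$. Given this, the unrounded position before the second reset lies within $\delta/2$ of $p^*$ with probability at least $c\delta$. The total rounding error is at most $n/M\le\delta/2$. The second reset then hits the target with probability at least $1/(3\delta M^2)$.

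Every entry of this product of $n+2$ matrices is therefore at least $c/N$. The product equals $cJ+(1-c)\Phi'$ with $\Phi'$ doubly stochastic, so its norm on $\mathbb 1^\perp$ is at most $1-c$. Every window of $2n+2$ rounds contains such a product, and (4) finishes the proof. ∎

**Proof of Theorem 3.** Let $C_1$ be the constant of Lemma 9, and take $n=\lfloor\tau/C_1\rfloor$. Then $\tau_1\le\tau$, which also gives Assumption 2. By Lemma 8, the network is $(K,m)$-slow with
$$m=\lfloor cm_*\rfloor\ge c'\min\{\ell^2K\tau,\ K\tau^2,\ \ell\tau^2\}$$
for a universal $c'>0$, once $\tau$ exceeds a universal constant. Hence $\tau_K>m$. ∎

### 6.3 The Worst Case over $B$-Connected Networks

We follow the sorted-cut argument of Nedić et al. (2009). The additional ingredient is the next lemma.

**Lemma 10** *Let $A$ satisfy Assumption 1 and have an edge between a set $U$ and its complement. Then the loss of $\mathbb 1_U$ under $A^K$ is at least $\min\{1,\mu K\}/8$.*

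**Proof** Put $\mathbf p=A^k\mathbb 1_U$. The loss after $k$ steps is $V_k=\sum_ip_i(1-p_i)$, and it is non-decreasing in $k$. Choose a connected component $\mathcal C$ that meets both $U$ and its complement. The sum of $\mathbf p$ over $\mathcal C$ is conserved and lies in $[1,|\mathcal C|-1]$.

Suppose $V_k<3/16$. Then each $p_i$ is below $1/4$ or above $3/4$. Both kinds occur in $\mathcal C$, since otherwise $V_k\ge3/4$. Hence some edge has $a_{ij}\ge\mu$ and $|p_i-p_j|\ge1/2$. As $a_{ii}\ge\mu$, row $i$ contributes at least $\mu(p_i-p_j)^2/2\ge\mu/8$ to the first sum in (1). Thus $V_{k+1}\ge V_k+\mu/8$ whenever $V_k<3/16$, which proves the lemma. ∎

**Proof of Theorem 4.** Fix a window of $B$ rounds and an initial vector $\mathbf x\perp\mathbb 1$. Label the agents so that $x_1\ge\dots\ge x_N$. Let $t_d$ be the first round of the window with an edge across the cut $\{1,\dots,d\}$. Before that round, all values inside this set are at least $x_d$, and all values outside it are at most $x_{d+1}$.

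If $\mathbf y$ is the vector entering round $t$, it follows that for $i<j$,
$$(y_i-y_j)^2\ge\sum_{d:\ i\le d<j,\ t_d=t}(x_d-x_{d+1})^2 .$$
Substitute this into the last expression in (1), with $M=A(t)^K$. The coefficient of $(x_d-x_{d+1})^2$ is the loss of $\mathbb 1_{\{1,\dots,d\}}$. Summing over the window and using Lemma 10 gives
$$D_K\ge\frac{\min\{1,\mu K\}}8\sum_{d<N}(x_d-x_{d+1})^2\ge\frac{\min\{1,\mu K\}}{8N^2}\|\mathbf x\|^2 .$$
The last step uses $\sum_d(x_d-x_{d+1})^2\ge(x_1-x_N)^2/N$ and $|x_i|\le x_1-x_N$. The upper bound follows from (4).

For the lower bound, take a path. Put weight $\mu$ on its odd edges in rounds $t\equiv1\pmod B$ and on its even edges in rounds $t\equiv2\pmod B$. Use the identity in all other rounds. Rounds $2,\dots,B$ have a disconnected union, so $\tau_K\ge B$.

The $K$-th powers $M_1,M_2$ of the two matrices are positive semidefinite, with edge weight
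$$\mu_K=\tfrac12\big(1-(1-2\mu)^K\big)\le\min\{1/2,\mu K\}.$$
Let $\mathbf u$ be the unit vector proportional to $(i-\frac{N+1}2)_i$. Since $0\preceq I-M_j^{1/2}\preceq I-M_j\preceq I$ in the semidefinite order,
$$\langle M_1^{1/2}\mathbf u,M_2^{1/2}\mathbf u\rangle\ge1-\frac32\sum_{j=1}^2\langle\mathbf u,(I-M_j)\mathbf u\rangle=1-\epsilon,\qquad\epsilon=\frac{18\mu_K}{N(N+1)}<1 .$$
On $\mathbb 1^\perp$, the spectral radius of $M_2M_1$ equals $\|M_2^{1/2}M_1^{1/2}\|^2$, which is at least $(1-\epsilon)^2$. Hence $\|\Phi_K(0,jB)-J\|\ge1-2j\epsilon$, and so $\tau_K\ge B(\frac1{4\epsilon}-1)$. Together with $\tau_K\ge B$, this gives $\tau_K\ge B/(8\epsilon)$. ∎

### 6.4 Regret

**Proof of Theorem 5.** Unrolling Algorithm 1 gives
$$\mathbf z_i(t)=\sum_{r<t}\sum_j[\Phi_K(r-1,t-r)]_{ij}\,\mathbf g_j(r). \tag{10}$$

(a) Let $\bar{\mathbf z}(t)$ and $\bar{\mathbf g}(t)$ be the averages over agents, and let $\tilde{\mathbf x}(t)$ be the projection of $\eta\bar{\mathbf z}(t)$ onto $\mathcal K$. Each row of $\Phi_K(s,m)-J$ has absolute sum at most $\min\{2,\sqrt N\,2^{-\lfloor m/\tau_K\rfloor}\}$. The sum of these bounds over $m$ is at most $\Gamma$. Since projection is non-expansive, (10) gives
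$$\mathbb E\|\mathbf x_i(t)-\tilde{\mathbf x}(t)\|\le\eta G\Gamma .$$

Apply (3) to $F_{t,i}$ at $\mathbf x_i(t)$, with $\mathbf y$ the best fixed decision. Replacing $\mathbf x_i(t)$ by $\tilde{\mathbf x}(t)$ in the displacement $\mathbf y-\mathbf x_i(t)$ costs at most $\eta G^2\Gamma$ in expectation. Replacing $F_{t,i}(\mathbf x_i(t))$ by $F_{t,i}(\mathbf x_j(t))$ costs at most $2\eta G^2\Gamma$. Therefore
$$\mathbb E[\mathcal R_T(j)]\le\mathbb E\sum_t\langle\bar{\mathbf g}(t),\mathbf y-\tilde{\mathbf x}(t)\rangle+3\eta G^2\Gamma T .$$
The standard dual averaging inequality bounds the sum by $\frac{R^2}{2\eta}+\frac\eta2\sum_t\|\bar{\mathbf g}(t)\|^2$. The regret is thus at most $\frac{R^2}{2\eta}+\frac72\eta G^2\Gamma T=\sqrt7\,GR\sqrt{\Gamma T}$.

(b) By Theorem 2 and the proof of Theorem 3, the network is $(K,m)$-slow for some $m$ with $c\tau_K\le m<\tau_K$. We use only this property. By scaling, assume $G=R=1$. Put
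$$\delta=10^{-7},\qquad T_0=\lceil\sqrt{\delta mT}\rceil,\qquad d=\lfloor(T-T_0)/m\rfloor .$$
For $T\ge Cm$, we have $T_0\le2\sqrt{\delta mT}$ and $dm\ge T/2$. Let $\mathcal K$ be the non-negative part of the unit ball, with coordinates $0,\dots,d$. In the first $T_0$ rounds, every agent has reward $x_0$. These rounds are followed by $d$ blocks of length $m$.

Start a slow vector at the beginning of each block, and let $\mathbf u_t$ be its image entering round $t$. It lies in $[-1,1]^N$, has mean zero and has squared norm at least $0.4N$. Its positive and negative parts thus each have sum at least $0.2N$. Consequently,
$$U_t=\{i:u_t(i)\ge0.1\}\quad\text{and}\quad V_t=\{i:u_t(i)<0\}$$
have sizes at least $N/10$ and $N/5$, respectively.

For $r<t$ in the same block, (1) shows that the entries of $\Phi_K(r-1,t-r)$ on $V_t\times U_r$ sum to at most $100\epsilon_0N$. Define
$$w_i(t)=\sum_{r<t\text{ in the block}}\ \sum_{j\in U_r}[\Phi_K(r-1,t-r)]_{ij}.$$
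Then $\sum_{i\in V_t}w_i(t)\le\delta mN/10$. So, in each round, at least $N/10$ agents have $w_i(t)\le\delta m$. Some agent $i^*$ therefore has this property in at least $T/20$ rounds, which we call *active*.

In an active round $t$ of block $b$, give the agents in $U_t$ the reward $x_b$. All rewards not yet specified are zero. The fixed decision with coordinates $1,\dots,d$ equal to $1/\sqrt d$ earns at least $T/(200\sqrt d)\ge\sqrt{mT}/200$.

The vector $\mathbf z_{i^*}(t)$ is non-negative, so its projection only rescales it. By (10), in an active round of block $b$ the ratio of its coordinate $b$ to its coordinate $0$ is at most $\delta m/T_0$. For every $\eta$, agent $i^*$ thus earns at most
$$T_0+T\delta m/T_0\le3\sqrt{\delta mT}.$$
Its regret is at least $\big(\frac{1-1/e}{200}-3\sqrt\delta\big)\sqrt{mT}\ge0.002\sqrt{mT}$. ∎

## 7. Explicit Examples

The networks of Section 6.2 have many agents. In place of numerical experiments, we analyze two small families. In both, the agents form $\mathbb Z_N$, and $P_r$ is the reflection $(P_r\mathbf x)_i=x_{r-i}$. Both are $(K,m)$-slow with $m\ge c\tau_K$ when $N$ is large, taking $K=2$ in the first family. The conclusion of Theorem 5(b) therefore holds for them too.

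### 7.1 One Extra Step Squares the Consensus Time

Let $N=2^h\ge4$. A ring round uses $(W\mathbf x)_i=(x_i+x_{i-1})/2$. A matching round uses $M_r=(I+P_r)/2$, where $r$ is twice the number of ring rounds so far. Each period starts with a matching round. Then, for $j=0,\dots,h-1$, it has $2^j$ ring rounds followed by a matching round. Its length is $N+\log_2N$.

The vectors $\psi_{k,r}(i)=\cos(\pi k(2i-r)/N)$, for $0\le k<N$, span the range of $M_r$. They satisfy
$$W\psi_{k,r}=\cos(\pi k/N)\,\psi_{k,r+1},\qquad M_{r'}\psi_{k,r}=\cos\big(\pi k(r'-r)/N\big)\,\psi_{k,r'} .$$

With one step per round, the matching at the end of stage $j$ has $r'-r=2^j$. Over a period, mode $k$ acquires the factor $\prod_{j<h}\cos(\pi k2^j/N)$, which is zero for every $0<k<N$. One period therefore gives exact consensus, and $\tau_1\le2(N+\log_2N)$.

With two steps per round, we always have $r'=r$. The first mode is unaffected by the matchings and shrinks by $\cos^2(\pi/N)$ in each ring round. Its loss over $m$ rounds is at most $N\cdot\pi^2m/N^2$. Together with Theorem 2, this gives $\tau_2=\Theta(N^2)$.

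### 7.2 The Round-Robin Schedule

Let $N\ge3$ and $A(t)=(1-\mu)I+\mu P_t$ with $\mu\le1/2$. Every pair of agents meets once in $N$ rounds. For the standard weight $\mu=1/N$ (Xiao et al., 2005), we show that
$$\tau_K=\Theta\big(N\min\{K,N\}\big). \tag{11}$$

For the upper bound, follow $\mathbf x_0\perp\mathbb 1$ for $N$ rounds with $K=1$. Let $L_t,Q_t$ belong to the $t$-th of these rounds. Here $\|L_t\mathbf x\|^2=2\mu Q_t(\mathbf x)$, so $\|\mathbf x_t-\mathbf x_0\|^2\le2\mu ND_1=2D_1$. The $N$ reflections sum to $\mathbb 1\mathbb 1^{\mathsf T}$, and $Q_t(\mathbf x)\le2\mu\|\mathbf x\|^2$. Hence
$$\|\mathbf x_0\|^2=\sum_tQ_t(\mathbf x_0)\le2\sum_tQ_t(\mathbf x_{t-1})+4\mu\sum_t\|\mathbf x_{t-1}-\mathbf x_0\|^2\le10D_1 .$$
So $\tau_1\le20N$, and Theorem 2 gives the upper bound in (11).

For the lower bound, put $\omega=\pi/N$ and $b=(1-2\mu)^K$. Consider the orthonormal vectors
$$v_t(i)=\sqrt{2/N}\cos\big((2i-t)\omega\big),\qquad v_t'(i)=\sqrt{2/N}\sin\big((2i-t)\omega\big).$$
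The matrix $A(t)^K$ fixes $\mathbf v_t$ and multiplies $\mathbf v'_t$ by $b$. Start from $\mathbf v_s$, and let $w_t$ be the component along $\mathbf v'_t$ entering round $t$. The basis rotates by $\omega$ per round, so
$$w_t=bw_{t-1}\cos\omega-\alpha_{t-1}\sin\omega,\qquad w_s=0,$$
where $\alpha_{t-1}\in[-1,1]$ is the component along $\mathbf v_{t-1}$. Thus $|w_t|\le\omega/(1-b)$, and
$$D_K(\mathbf v_s;s,m)=(1-b^2)\sum_tw_t^2\le m\omega^2\,\frac{1+b}{1-b}.$$
For $\mu=1/N$, this is at most $25m/(N\min\{K,N\})$, which proves (11).

Finally, fix $\mu$ and $m$, and let $N\to\infty$. Then $\alpha_t\to1$, and the recursion gives
$$\frac{D_K}{\omega^2}\longrightarrow\frac{1+b}{1-b}\sum_{j=1}^m(1-b^j)^2 .$$
Letting $m\to\infty$ and then $\mu\to0$ gives $D_K/D_1\to1/K$. This completes the proof that Theorem 1 is sharp.

## 8. Conclusion

We have determined how much repeated gossip on a frozen graph can delay consensus in a lazy time-varying network. The worst consensus time is of order $\min\{\ell^2K\tau_1,K\tau_1^2,\ell\tau_1^2\}$, and the delay appears in the regret of gossip-based submodular maximization. Repetition improves the worst-case bound over all $B$-connected networks by a factor of order $\min\{K,1/\mu\}$, yet it can make a particular network much slower. We have not determined the largest possible speedup for directed weights, or the fewest agents needed to realize each slowdown.
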